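\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mom}{\mathfrak{m}}
\newcommand{\hK}{h^{\mathrm{Kelly}}}
\newcommand{\hB}{h^{\mathrm{Bench}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Persistent Exploration in a Discrete-Time Risk-Sensitive Benchmarked Investment Model with Reward-Only Feedback}
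\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a risk-sensitive investor must explore, and at what cost, when her learning algorithm observes only the factors and her own excess return. We use the discrete-time model of Lleo and Runggaldier with $m$ assets, risk sensitivity $\theta>0$ and unknown expected returns. We assume a known covariance, a known constant-mix benchmark, and stable factors whose noise is independent of the asset noise. Let $\mu$ denote the normalized active risk premium. One strategy can secure the value of the running reward $\frac12\mu'Q\mu$ in every market, up to $o(K)$ over $K$ periods, if and only if $\|Q\|+\theta\tr Q\le1$. For $m\ge2$ and a constant premium of known length $\rho>0$, the max-min value is
\[
\frac{K\rho^2}{2(1+m\theta)}-\Theta(\ln K).
\]
To first order, this is the value of an informed investor whose risk sensitivity is multiplied by the number of assets. A strategy that achieves this rate for every constant premium must explore at an explicit, non-vanishing level, and its average allocation is a fractional Kelly portfolio with fraction $(1+\theta)/(1+m\theta)$. A convergent baseline with Gaussian perturbations of deterministic covariance cannot do so.
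\end{abstract}

\noindent\textbf{keywords}: risk-sensitive control, exploratory controls, bandit feedback, free energy-entropy duality, fractional Kelly strategies.

\noindent\textbf{MSC classes}: 68T05; 91G10; 93E20; 93E35.

\section{Introduction}

This paper asks what exploration buys in risk-sensitive investment management, and how much of it is needed. \citet{LR26} add Gaussian perturbations to the portfolio weights in a discrete-time benchmarked factor model, with a view to policy-gradient learning. The user chooses their covariance $\Psi_k$, subject to a ceiling that tightens as the risk sensitivity $\theta$ grows. Their analysis gives no floor. When all prices are observed, exploration brings no information, because the portfolio does not affect the law of the data. It does bring information when the algorithm sees only states and rewards, as in the model-free methods of \citet{HXY21}. We call this \emph{reward-only feedback}.

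We consider one investor who learns while she trades, and we apply the risk-sensitive criterion to her realized log excess return over the whole horizon. The expected returns of the $m$ assets are unknown affine functions of the factors. Throughout, the asset covariance is known, the benchmark is a known constant-mix portfolio, and the factors are stable and independent of the asset noise. We write $\mu$ for the active risk premium, normalized by the covariance.

Earlier work on learning in portfolio choice, such as \citet{Cover91} and \citet{NP02}, lets the investor see all prices. Risk-aware bandit and reinforcement learning algorithms obtain sublinear regret by measuring risk within each round or episode \citep{SM22,Fei20}, which leaves out the risk of the learning process itself. That risk is the subject of \citet{FG21} and \citet{SZZ23}. They show that a small expected regret prevents the regret from having very light tails, and \citet{SZZ23} determine the trade-off up to constants in the exponent. An exponential criterion depends on those constants, and we compute its value exactly to first order. The closest exact solution that we know is that of \citet{Rantzer25}, for a minimax adaptive control problem with an unknown scaled orthogonal state matrix and an unknown input sign. His controller stops randomizing when the evidence for one model passes a threshold. Here, the level of exploration stays bounded away from zero however long the horizon.

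Our solution technique uses several known ideas. The upper bounds combine the duality of \citet{DMR96} with a change of model in the tradition of \citet{LaiRobbins85}. The strategies use exponential weights to implement an approachability argument \citep{Blackwell56,CBL06}. The weights are reward-biased likelihoods \citep{KB82,Zhang22}, and each step balances reward against information, as in \citet{RVR18} and \citet{FKQR21}. Averaged models appear next to individual models in the value function of \citet{Rantzer25}, and they do so in our second strategy.

The paper makes four contributions, which to our knowledge are new.

First, we characterize the attainable quadratic guarantees. For a positive semidefinite matrix $Q$, one strategy can asymptotically earn the value of the running reward $\frac12\mu'Q\mu$ in every market if and only if $\|Q\|+\theta\tr Q\le1$. An informed investor has $Q=I_m/(1+\theta)$. The best multiple of the identity for a learner is $I_m/(1+m\theta)$. Linear regret is therefore unavoidable as soon as there are two assets.

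Second, we show that the loss remains when only the orientation of the premium is unknown. We find the max-min value over all orthogonal transformations of a given factor model, up to $o(K)$ over $K$ periods, provided that $m$ is even or at least twice the rank of the premium matrix.

Third, for $m\ge2$ and a constant premium of known length, we show that the second-order term of the max-min value is of exact order $\ln K$. The standard analysis of exponential weights gives only about $\sqrt K$.

Finally, we describe how every strategy that attains $I_m/(1+m\theta)$ behaves under a constant nonzero premium. Its trading directions have the second moments of a rule that picks a uniformly random direction with probability $m\theta/(1+m\theta)$ and the Kelly direction otherwise. Along the chosen direction it makes, asymptotically, the full Kelly bet. Thus the share of exploration \emph{increases} with risk sensitivity.

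\section{Setting Up the Risk-Sensitive Problem with Reward-Only Feedback}

We follow the notation of \citet{LR26}. The rebalancing dates are $t_k=k\Delta t$, $k=0,\dots,K$, with $T=K\Delta t$, and $w_k$ is the increment of a Wiener process $W$ over $[t_k,t_{k+1}]$. We fix $\Delta t$ and $\theta>0$, and let $K$ grow. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Symmetric matrices are compared in the semidefinite order.

\subsection{Model for the Financial Market}

\noindent\textbf{1. Assets and Factors}\\
The discounted prices of $m$ assets and the $n$ factors satisfy
\[
\frac{dS^i_t}{S^i_t}=(a+AX_k)_i\,dt+(\Sigma\,dW_t)_i,\quad t\in[t_k,t_{k+1}),
\qquad
X_{k+1}=b\Delta t+\tilde BX_k+\Lambda w_k,
\]
with $X_0$ deterministic. We write $X$ for the whole factor path. The portfolio weights are held at $h_k\in\R^m$ during the $k$-th interval, and $V$ is the resulting wealth.

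\medskip
\noindent\textbf{2. Benchmark}\\
Performance is measured by $R_t=\ln(V_t/L_t)$, where $L$ is the benchmark level and $R_0=0$. The following assumption holds throughout the paper.

\begin{assumption}\label{as:model}
\begin{enumerate}[(i)]
\item The matrices $\Sigma\Sigma'$ and $\Lambda\Lambda'$ are positive definite, $\Sigma\Lambda'=0$, and the spectral radius of $\tilde B$ is less than one.
\item $L$ is the wealth of a portfolio with constant weights $\hB\in\R^m$.
\item The investor knows $\Sigma$ and $\hB$, but not $(a,A)$.
\end{enumerate}
\end{assumption}

\noindent\textbf{3. Normalized Variables}\\
Let $\hK_k=(\Sigma\Sigma')^{-1}(a+AX_k)$ and $D=(\Sigma\Sigma'\Delta t)^{1/2}$. We define the active position, the active premium and the return noise by
\[
g_k=D(h_k-\hB),\qquad \mu_k=D(\hK_k-\hB),\qquad \xi_k=D^{-1}\Sigma w_k .
\]
The $\xi_k$ are independent $\mathcal N(0,I_m)$ vectors, independent of $X$. By It\^o's lemma, the reward is
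\[
r_k:=R_{t_{k+1}}-R_{t_k}=g_k'(\mu_k+\xi_k)-\tfrac12|g_k|^2 .
\]
We have $\mu_k=\beta\tilde X_k$, where $\tilde X_k=(1,X_k')'$ and $\beta\in\R^{m\times(n+1)}$ is in one-to-one correspondence with $(a,A)$. We call $\beta$ a \emph{market} and write $\PP_\beta$ and $\E_\beta$ for its law and expectation. A market is \emph{constant} if $A=0$. We then identify it with its premium $\mu\in\R^m$.

\subsection{Risk-Sensitive Learning Problem}

\begin{definition}[Reward-only strategy]
A \emph{strategy} $H$ for the horizon $K$ specifies each $g_k$ as a measurable function of $X_0,\dots,X_k$, of $r_0,\dots,r_{k-1}$, and of a random seed independent of $W$. We require $\E_\beta|g_k|^2<\infty$ for every $\beta$.
\end{definition}

The algorithm thus sees neither the individual asset returns nor the benchmark return. Write $g_k=s_ku_k$ with $s_k\ge0$ and $|u_k|=1$, taking a fixed $u_k$ if $g_k=0$. Then
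\begin{equation}\label{eq:reward}
r_k=s_ky_k-\tfrac12s_k^2,\qquad y_k:=u_k'(\mu_k+\xi_k).
\end{equation}
When $s_k>0$, observing $r_k$ is equivalent to observing $y_k$. All measures below are laws of the seed, $X$ and $(y_0,\dots,y_{K-1})$. Given the seed, $X$ and the earlier $y_j$, the variable $y_k$ is $\mathcal N(u_k'\mu_k,1)$ under $\PP_\beta$.

The criterion is
\[
J_K(H,\beta)=-\frac1\theta\ln\E_\beta\big[e^{-\theta R_T}\big].
\]
It uses the return that the investor actually receives, not the policy-averaged return with which \citet{LR26} work in their Section 3. For a symmetric matrix $Q\ge0$, we compare it with
\[
U_K(Q,\beta)=-\frac1\theta\ln\E\exp\Big\{-\frac\theta2\sum_{k=0}^{K-1}\mu_k'Q\mu_k\Big\}.
\]
In a constant market, $U_K(Q,\mu)=\frac K2\mu'Q\mu$.

The value of an informed investor belongs to this family. Given $X$ and the past, the expectation of $e^{-\theta r_k}$ is
\[
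\exp\Big\{\frac{\theta(1+\theta)}2\Big|g_k-\frac{\mu_k}{1+\theta}\Big|^2-\frac{\theta|\mu_k|^2}{2(1+\theta)}\Big\}.
\]
So an investor who knows $\beta$ has value $U_K(I_m/(1+\theta),\beta)$ and holds the classical fractional Kelly position $g_k=\mu_k/(1+\theta)$.

\begin{definition}[Attainable guarantee]
A sequence of strategies $(H^K)$, one for each horizon, \emph{attains} $Q$ in the market $\beta$ if $J_K(H^K,\beta)\ge U_K(Q,\beta)-o(K)$. The matrix $Q$ is \emph{attainable} if one sequence attains it in every market.
\end{definition}

We shall use the constants
\begin{equation}\label{eq:constants}
q=\frac1{1+m\theta},\qquad \kappa=\frac\theta{1+\theta},\qquad \varphi=\frac{1+\theta}{1+m\theta},
\end{equation}
which satisfy $\kappa\varphi=\theta q$ and $1-\varphi=(m-1)\theta q$. The letter $C$ denotes a finite constant that may change from line to line and never depends on $K$.

\subsection{Free Energy, Relative Entropy, and a Reference Measure}

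We need one half of the free energy-entropy duality \citep{DMR96}. If $D_{\rm KL}(\PP'\|\PP)<\infty$ and $\psi$ is $\PP'$-integrable, then
\begin{equation}\label{eq:duality}
\ln\E^{\PP}[e^\psi]\ge\E^{\PP'}[\psi]-D_{\rm KL}(\PP'\|\PP).
\end{equation}
We also use Hoeffding's lemma \citep[see][]{CBL06}: if $Y$ takes values in an interval of length $l$, then $\ln\E[e^Y]\le\E[Y]+l^2/8$.

Each strategy defines a reference measure $\QQ$, which does not depend on the market. Under $\QQ$, the seed and $X$ keep their law, and the variables
\[
\varepsilon_k:=y_k-s_k
\]
are independent standard Gaussians, independent of the seed and of $X$. By \eqref{eq:reward},
\begin{equation}\label{eq:density}
\frac{d\PP_\beta}{d\QQ}=\exp\sum_k\Big\{y_ku_k'\mu_k-\tfrac12(u_k'\mu_k)^2-r_k\Big\}.
\end{equation}

\section{Solution Via Duality and Exponential Weights}

We first bound what any strategy can achieve, and then construct two strategies that meet the bounds. Theorem \ref{thm:main} collects the results.

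\subsection{Upper Bounds from the Duality}

In the dual game, Nature can make one market imitate another. Under reward-only feedback, it pays only for the direction that the investor is currently holding.

\begin{lemma}\label{lem:dual}
Let $\beta$ and $\alpha$ be markets with premia $\mu_k$ and $\alpha_k$. For every strategy,
\begin{equation}\label{eq:dual}
-\frac1\theta\ln\E_\beta\big[e^{-\theta R_T}\,\big|\,X\big]\le
\frac12\sum_k\E_\alpha\Big[(u_k'\alpha_k)^2+\frac1\theta\big(u_k'(\mu_k-\alpha_k)\big)^2-(s_k-u_k'\alpha_k)^2\,\Big|\,X\Big].
\end{equation}
The same inequality holds without the conditioning on $X$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:duality} with $\PP=\PP_\beta$, $\PP'=\PP_\alpha$ and $\psi=-\theta R_T$. Under $\PP_\alpha$, the conditional mean of $r_k$ is $\frac12(u_k'\alpha_k)^2-\frac12(s_k-u_k'\alpha_k)^2$. By the chain rule, the relative entropy is the expectation of $\frac12\sum_k(u_k'(\mu_k-\alpha_k))^2$.
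\end{proof}

\begin{proposition}[Exploration Floor]\label{prop:floor}
Suppose that $(H^K)$ attains $Q$ in every constant market. Fix a constant market $\alpha$ and set
\[
S_K=\frac1K\sum_k\E_\alpha[u_ku_k'],\qquad e_K=\frac1K\sum_k\E_\alpha\big[(s_k-u_k'\alpha)^2\big].
\]
The sequence $(S_K,e_K)$ is bounded, and each of its limit points $(S,e_\infty)$ satisfies
\begin{equation}\label{eq:floor}
S\ge\theta Q,\qquad \alpha'(S-\theta Q)\alpha\ge\alpha'Q\alpha+\frac{e_\infty}{1+\theta}.
\end{equation}
Consequently, $\|Q\|+\theta\tr Q\le1$.
\end{proposition}

\begin{proof}
We have $S_K\ge0$ and $\tr S_K=1$. For each $\mu\in\R^m$, Lemma \ref{lem:dual} gives
\[
\mu'Q\mu\le\alpha'S_K\alpha+\frac1\theta(\mu-\alpha)'S_K(\mu-\alpha)-e_K+o(1).
\]
Hence $e_K$ is bounded, and a limit point satisfies this inequality for all $\mu$, without the $o(1)$. Letting $\mu$ tend to infinity along a ray gives the first part of \eqref{eq:floor}. Taking $\mu=(1+\theta)\alpha$ gives the second. Finally, choose for $\alpha$ a leading unit eigenvector of $Q$. Then
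\[
1-\theta\tr Q=\tr(S-\theta Q)\ge\alpha'(S-\theta Q)\alpha\ge\|Q\|.\qedhere
\]
\end{proof}

Next, we construct a random market that makes all directions $u_k$ equally good. Let $\mathrm O(m)$ denote the orthogonal group.

\begin{proposition}[Unknown Orientation]\label{prop:upper}
Let $m\ge2$, and let $H$ be any strategy for any horizon $K$.
\begin{enumerate}[(i)]
\item If $\beta\ne0$, and $m$ is even or $m\ge2\rank\beta$, then $\inf_{O\in\mathrm O(m)}J_K(H,O\beta)\le U_K(qI_m,\beta)$.
\item For $\rho>0$, the constant markets satisfy $\inf_{|\mu|=\rho}J_K(H,\mu)\le\frac12Kq\rho^2-\frac18\ln K+C$, where $C$ depends only on $(m,\theta,\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $E$ be the range of $\beta$ and $\ell=\dim E$. We first construct a random linear isometry $Z:E\to\R^m$ such that, for every unit vector $v\in E$,
\begin{equation}\label{eq:Z}
v'Zv=0,\qquad\E[Zv]=0,\qquad\E[Zv(Zv)']=\frac{I_m-vv'}{m-1}.
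\end{equation}
If $m$ is even, conjugate a skew-symmetric orthogonal matrix by a Haar element of $\mathrm O(m)$. Then $Zv$ is uniform on the unit sphere of $v^\perp$, and \eqref{eq:Z} holds.

If $m\ge2\ell$, consider two isometries. The first maps $E$ into $E^\perp$. The second is a skew-symmetric orthogonal map of $E$ if $\ell$ is even. If $\ell$ is odd, it is the restriction to $E$ of such a map of $E$ plus a line in $E^\perp$. Conjugate each by a Haar element of $\mathrm O(E)\times\mathrm O(E^\perp)$. The image of $v$ is then orthogonal to $v$, and its law is invariant under $\mathrm O(E\cap v^\perp)\times\mathrm O(E^\perp)$. The mean square of its component in $E^\perp$ is $1$ for the first map, and $0$ or $1/\ell$ for the second. Since $1/\ell\le(m-\ell)/(m-1)\le1$, a random choice between the two maps gives the value $(m-\ell)/(m-1)$. By invariance, \eqref{eq:Z} follows.

By the first identity in \eqref{eq:Z}, the map $x\mapsto\sqrt\varphi\,x+\sqrt{1-\varphi}\,Zx$ is an isometry on $E$. Extend it to $O\in\mathrm O(m)$, and let $\alpha=\sqrt\varphi\,\beta/(1+\theta)$. With $\mu_k=\beta\tilde X_k$, we have $O\mu_k-\alpha_k=\theta\alpha_k+\sqrt{1-\varphi}\,Z\mu_k$. So, for every unit vector $u$,
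\begin{equation}\label{eq:equalizer}
(u'\alpha_k)^2+\frac1\theta\E_O\big(u'(O\mu_k-\alpha_k)\big)^2
=(1+\theta)(u'\alpha_k)^2+q\big(|\mu_k|^2-(u'\mu_k)^2\big)=q|\mu_k|^2 .
\end{equation}
Apply \eqref{eq:dual} to the pair $(O\beta,\alpha)$ and average over $O$. As $\PP_\alpha$ does not depend on $O$, \eqref{eq:equalizer} and Jensen's inequality give
\[
\E_O\,\E_{O\beta}\big[e^{-\theta R_T}\,\big|\,X\big]\ge\exp\Big\{-\frac{\theta q}2\sum_k|\mu_k|^2\Big\}.
\]
Integrating over $X$ proves (i).

(ii) A nonzero constant market has rank one, so the construction applies. Use the unconditional form of \eqref{eq:dual} and keep its last term. For every $\alpha$ on the sphere of radius $\sqrt\varphi\rho/(1+\theta)$, we get
\[
\inf_{|\mu|=\rho}J_K(H,\mu)\le\tfrac12Kq\rho^2-\tfrac12\sum_k\E_\alpha(s_k-u_k'\alpha)^2=\tfrac12Kq\rho^2-D_{\rm KL}(\PP_\alpha\|\QQ).
\]
Let $\mathcal A_\alpha$ be the event $|\sum_ku_k(y_k-u_k'\alpha)|^2\le2K$. By Markov's inequality, $\PP_\alpha(\mathcal A_\alpha)\ge\frac12$. The matrix $\sum_ku_ku_k'$ has an eigenvalue at least $K/m$. For each outcome, the vectors $\alpha$ for which $\mathcal A_\alpha$ occurs therefore lie in a slab of width $CK^{-1/2}$. Such a slab covers a fraction at most $CK^{-1/4}$ of the sphere. By Fubini's theorem, some $\alpha$ has $\QQ(\mathcal A_\alpha)\le CK^{-1/4}$. For this $\alpha$, inequality \eqref{eq:duality} with $\psi=\frac14(\ln K)\mathbf 1_{\mathcal A_\alpha}$ gives $D_{\rm KL}(\PP_\alpha\|\QQ)\ge\frac18\ln K-C$.
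\end{proof}

\subsection{A Spectral Rule for Exploration}

Fix $Q\ge0$ with $\|Q\|+\theta\tr Q\le1$. For $x\in\R^m$, define
\[
f_k(x)=y_ku_k'x-\tfrac12(u_k'x)^2-(1+\theta)r_k+\tfrac\theta2x'Qx .
\]
By \eqref{eq:density},
\begin{equation}\label{eq:change}
\E_\beta\big[e^{-\theta R_T}\,\big|\,X\big]=\exp\Big\{-\frac\theta2\sum_k\mu_k'Q\mu_k\Big\}\;\E^{\QQ}\Big[\exp\sum_kf_k(\mu_k)\,\Big|\,X\Big].
\end{equation}
The investor's task is thus to keep $\sum_kf_k(\mu_k)$ small for all markets at once. For a measure $\nu$ and a function $F$, we write $F(\nu)=\int F\,d\nu$.

\begin{definition}[Spectral rule]\label{def:rule}
Let $\lambda$ be a compactly supported probability measure on $\R^m$, with mean $\bar x$ and covariance $\Gamma$. Put
\[
M=\Gamma+\kappa\,\bar x\bar x',\qquad \delta(\lambda)=\|M\|-\theta\int x'Qx\,\lambda(dx).
\]
The \emph{spectral rule} for $\lambda$ takes for $u_k$ a leading unit eigenvector of $M$ with $u_k'\bar x\ge0$, and sets
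\[
s_k=\frac{u_k'\bar x}{1+\theta}+\frac1K .
\]
\end{definition}

The term $1/K$ only ensures that $s_k>0$, so that $y_k$ is observed.

\begin{lemma}\label{lem:spectral}
Under the spectral rule for $\lambda$,
\begin{equation}\label{eq:onestep}
f_k(\lambda)\le-\tfrac12\delta(\lambda)+(1+\theta)|\varepsilon_k|/K .
\end{equation}
Moreover, write $\bar x=|\bar x|\hat x$ with $|\hat x|=1$, and put $\gamma=1-\theta\tr Q$ and $S=\theta Q+\gamma\hat x\hat x'$. Then
\begin{equation}\label{eq:slack}
\delta(\lambda)=\tr\big[S(\|M\|I_m-M)\big]+\gamma\,\hat x'\Gamma\hat x+\kappa\,\bar x'(\gamma I_m-Q)\bar x ,
\end{equation}
and all three terms are nonnegative.
\end{lemma}

\begin{proof}
Substituting $y_k=s_k+\varepsilon_k$ and the value of $s_k$ gives
\[
f_k(\lambda)=-\frac12u_k'Mu_k+\frac\theta2\int x'Qx\,\lambda(dx)-(1+\theta)\Big(\frac{\varepsilon_k}K+\frac1{2K^2}\Big),
\]
which implies \eqref{eq:onestep}. Next, $\tr S=1$ and
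\[
\tr(SM)=\theta\tr(Q\Gamma)+\theta\kappa\,\bar x'Q\bar x+\gamma\,\hat x'\Gamma\hat x+\gamma\kappa|\bar x|^2 .
\]
Since $\int x'Qx\,\lambda(dx)=\tr(Q\Gamma)+\bar x'Q\bar x$ and $\theta(1-\kappa)=\kappa$, we obtain \eqref{eq:slack}. The terms are nonnegative because $\gamma\ge\|Q\|$.
\end{proof}

Our strategy will hold the benchmark when the factors are very large. The next lemma shows that this costs little.

\begin{lemma}\label{lem:truncation}
Let $G_k=\frac\theta2\mu_k'Q\mu_k$. For large $K$, and uniformly over bounded sets of markets,
\[
\E\exp\Big\{-\sum_kG_k\mathbf 1_{\{|X_k|\le\ln K\}}\Big\}\le C\,\E\exp\Big\{-\sum_kG_k\Big\}.
\]
\end{lemma}

\begin{proof}
For large $K$, the deterministic term $k=0$ is the same on both sides, and we omit it. The vector $(X_1,\dots,X_{K-1})$ has a density proportional to $\exp\{-\frac12x'Px+l'x\}$, where $P$ is block tridiagonal and $l$ has bounded entries. Since $\Lambda\Lambda'>0$ and $\sum_j\|\tilde B^j\|<\infty$, the spectrum of $P$ lies in an interval $[4c_0,C]$, with $c_0>0$ independent of $K$.

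For $\mathcal I\subset\{1,\dots,K-1\}$, let
\[
Y_{\mathcal I}=\exp\Big\{-\sum_{k\notin\mathcal I}G_k+c_0\sum_{k\in\mathcal I}|X_k|^2\Big\},
\]
and let $\E^{\mathcal I}$ be the expectation under the law tilted by $Y_{\mathcal I}$. This law is Gaussian. Its precision matrix $P_{\mathcal I}$ is block tridiagonal with spectrum in a fixed interval $[2c_0,C_1]$, and its linear term has bounded entries. In the series $P_{\mathcal I}^{-1}=C_1^{-1}\sum_{j\ge0}(I-P_{\mathcal I}/C_1)^j$, the $j$-th power has block bandwidth $j$ and norm at most $(1-2c_0/C_1)^j$. The absolute row sums of $P_{\mathcal I}^{-1}$ are therefore bounded, and $\E^{\mathcal I}|X_k|^2\le C$ uniformly in $k$ and $\mathcal I$. By Jensen's inequality,
\[
\frac{\E Y_\emptyset}{\E Y_{\mathcal I}}=\E^{\mathcal I}\exp\Big\{-\sum_{k\in\mathcal I}(G_k+c_0|X_k|^2)\Big\}\ge e^{-C|\mathcal I|}.
\]
Now split the left-hand side of the claim according to the set $\mathcal I$ of dates at which $|X_k|>\ln K$. It is at most
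\[
\sum_{\mathcal I}e^{-c_0|\mathcal I|\ln^2K}\,\E Y_{\mathcal I}\le\big(1+e^{C-c_0\ln^2K}\big)^K\,\E Y_\emptyset\le C\,\E Y_\emptyset.\qedhere
\]
\end{proof}

\begin{proposition}[Attainability]\label{prop:attain}
If $Q\ge0$ and $\|Q\|+\theta\tr Q\le1$, there are strategies $H^K$ such that, for large $K$ and uniformly over each bounded set of markets,
\[
J_K(H^K,\beta)\ge U_K(Q,\beta)-C\sqrt K\ln^8K .
\]
\end{proposition}

\begin{proof}
Call a date \emph{active} if $|X_k|\le\ln K$. At the other dates, set $g_k=0$. Let $\mathcal B$ be a $1/K$-net of the ball $\{\|\beta\|\le\ln K\}$ with $\ln|\mathcal B|\le C\ln K$, let $\eta=K^{-1/2}$, and put
\[
F_k(\beta)=\sum_{j<k,\ j\text{ active}}f_j(\beta\tilde X_j).
\]
At an active date, give each $\beta\in\mathcal B$ a probability proportional to $e^{\eta F_k(\beta)}$. Let $\lambda_k$ be the resulting law of $\beta\tilde X_k$, and use the spectral rule for $\lambda_k$. This defines a bounded reward-only strategy.

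At an active date, $s_k$ and all the vectors $\beta\tilde X_k$ with $\|\beta\|\le\ln K$ are bounded by $C\ln^2K$. On this range, the gradient of $f_k$ is bounded by $C(\ln^2K+|\varepsilon_k|)$. So the oscillation of $f_k$ is at most $C(1+|\varepsilon_k|)\ln^4K$. By Hoeffding's lemma and Lemma \ref{lem:spectral}, the quantity $\eta^{-1}\ln\sum_{\beta\in\mathcal B}e^{\eta F_k(\beta)}$ increases by at most $C\eta(1+\varepsilon_k^2)\ln^8K$ at each active date. The error made by replacing $\beta$ with the nearest point of $\mathcal B$ obeys the same bound. Hence, whenever $\|\beta\|\le\ln K$,
\[
F_K(\beta)\le C\sqrt K\ln K+\frac{C\ln^8K}{\sqrt K}\sum_k(1+\varepsilon_k^2).
\]
For large $K$, it follows that $\E^{\QQ}[e^{F_K(\beta)}\,|\,X]\le\exp\{C\sqrt K\ln^8K\}$.

Given $X$, the inactive dates are fixed and affect neither the rewards nor the decisions. So \eqref{eq:change} holds with both sums restricted to the active dates. Integrating over $X$ and applying Lemma \ref{lem:truncation} concludes the proof.
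\end{proof}

\subsection{A Strategy with a Logarithmic Remainder}

In this subsection $m\ge2$, $K\ge2$ and $Q=qI_m$. The market is constant and lies on the sphere $\mathbb S=\{|x|=\rho\}$, where $\rho>0$ is known.

To remove the $\sqrt K$ term, we need a learning rate $\eta$ that does not decrease with $K$. The second-order error of exponential weights must then be absorbed by the slack $\delta(\lambda)$. The difficulty is that $\delta$ vanishes when $\lambda$ is spread evenly over certain slices of the sphere. We therefore add the slices to the list of candidates, and give them a much larger prior weight than the individual markets.

For $|v|=1$ and $0\le z<\rho$, let $\nu_{v,z}$ be the uniform law on the slice $\{x\in\mathbb S:v'x=z\}$. It has mean $zv$ and covariance $c(z)(I_m-vv')$, where $c(z)=(\rho^2-z^2)/(m-1)$. Put $z_*=\sqrt\varphi\,\rho$ and $z_1=(z_*+\rho)/2$. By \eqref{eq:constants},
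\begin{equation}\label{eq:zstar}
\kappa z_*^2=c(z_*)=\theta q\rho^2 .
\end{equation}
Let $\mathcal D$ be the set of point masses on a $K^{-2}$-net of $\mathbb S$. Let $\mathcal V$ be the set of laws $\nu_{v,z}$ with $(v,z)$ in a $K^{-2}$-net of $\{|v|=1\}\times[0,z_1]$. We choose the nets so that $N:=|\mathcal D|+|\mathcal V|\le CK^{2m}$. Set $\omega=1$ on $\mathcal V$ and $\omega=(KN^3)^{-1}$ on $\mathcal D$. For a function $F$ and $0<\eta\le1$, define a probability $p$ on $\mathcal D\cup\mathcal V$, and its mixture $\lambda$, by
\begin{equation}\label{eq:gibbs}
p(\nu)\propto\omega(\nu)e^{\eta F(\nu)},\qquad\lambda=\sum_\nu p(\nu)\,\nu .
\end{equation}
Let $\mom(\nu)$ be the vector of first and second moments of $\nu$, and let $\Var(p)=\sum_\nu p(\nu)|\mom(\nu)-\mom(\lambda)|^2$.

\begin{lemma}\label{lem:variance}
Let $F$ be a polynomial of degree at most two whose non-constant terms have coefficients bounded by $C_0K^2$. Then
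\[
\Var(p)\le C\big(\delta(\lambda)+1/K\big),
\]
where $C$ depends only on $(m,\theta,\rho,C_0)$, and in particular not on $\eta$.
\end{lemma}

\begin{proof}
Since $\Var(p)\le C$, we may assume that $\delta=\delta(\lambda)$ is smaller than a fixed constant. We use the notation of Lemma \ref{lem:spectral} and put $z_0=|\bar x|$ and $\tau=p(\mathcal D)$.

\emph{Step 1: consequences of a small slack.} Here $\gamma=q$ and $S\ge\theta qI_m$. By \eqref{eq:zstar}, $\|M\|=\kappa z_*^2+\delta$. So \eqref{eq:slack} gives
\begin{equation}\label{eq:small}
\|M-\kappa z_*^2I_m\|\le C\delta,\qquad\int(\hat x'x-z_0)^2\,\lambda(dx)\le C\delta,\qquad|z_0-z_*|\le C\delta .
\end{equation}
The last bound follows from the first two, because $\hat x'M\hat x=\hat x'\Gamma\hat x+\kappa z_0^2$. We may thus assume that $z_*/2\le z_0\le z_1$.

\emph{Step 2: the slices are concentrated.} For $\nu=\nu_{v,z}\in\mathcal V$, let $d(\nu)^2=|v-\hat x|^2+(z-z_0)^2$. Then
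\[
\int(\hat x'x-z_0)^2\,\nu(dx)=(z\,\hat x'v-z_0)^2+c(z)\big(1-(\hat x'v)^2\big)\ge d(\nu)^2/C .
\]
Indeed, if $\hat x'v\le0$, the first term is at least $z_*^2/4$. Otherwise, use $c(z)\ge c(z_1)>0$, $1-(\hat x'v)^2\ge\frac12|v-\hat x|^2$ and $|z-z_0|\le|z\,\hat x'v-z_0|+\rho|v-\hat x|$. By \eqref{eq:small},
\begin{equation}\label{eq:slices}
\sum_{\nu\in\mathcal V}p(\nu)\,d(\nu)^2\le C\delta .
\end{equation}
The moments of $\nu_{v,z}$ are Lipschitz in $(v,z)$, so
\[
\Var(p)\le\sum_\nu p(\nu)\,|\mom(\nu)-\mom(\nu_{\hat x,z_0})|^2\le C(\delta+\tau).
\]
It remains to prove that $\tau\le C/K$ whenever $\epsilon:=\delta/\tau$ is smaller than a fixed constant. Let $\lambda_{\mathcal D}=\tau^{-1}\sum_{\nu\in\mathcal D}p(\nu)\nu$, and note that $\delta\le\epsilon$.

\emph{Step 3: the point masses imitate a slice.} Define the matrix-valued function
\[
\Upsilon(x)=\kappa\,xx'+\frac{(x-\bar x)(x-\bar x)'}{1+\theta}.
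\]
Then $\Upsilon(\lambda)=M$ and
\[
\Upsilon(\nu_{v,z})=c(z)I_m+\big(\kappa z^2-c(z)\big)vv'+\frac{(zv-\bar x)(zv-\bar x)'}{1+\theta}.
\]
Let $\Pi$ be the orthogonal projection, for the trace inner product, onto the complement of $\mathrm{span}\{I_m,\hat x\hat x'\}$. For $\nu=\nu_{v,z}\in\mathcal V$, we have $\|\Pi(vv')\|\le Cd(\nu)$, and $|\kappa z^2-c(z)|\le C(d(\nu)+\delta)$ by \eqref{eq:zstar} and \eqref{eq:small}. Hence $\|\Pi\Upsilon(\nu)\|\le C(d(\nu)^2+\delta)$. Also, $\|\Pi M\|\le C\delta$. Subtracting the contribution of $\mathcal V$ from $\Upsilon(\lambda)$, and using \eqref{eq:small} and \eqref{eq:slices}, we get
\[
\|\Pi\Upsilon(\lambda_{\mathcal D})\|\le C\epsilon,\qquad\int(\hat x'x-z_*)^2\,\lambda_{\mathcal D}(dx)\le C\epsilon .
\]
Let $x_\perp$ be the component of $x$ orthogonal to $\hat x$. By the second bound,
\[
\Upsilon(\lambda_{\mathcal D})=\kappa z_*^2\,\hat x\hat x'+\int\big\{\kappa z_*(\hat xx_\perp'+x_\perp\hat x')+x_\perp x_\perp'\big\}\,\lambda_{\mathcal D}(dx)+O(\sqrt\epsilon).
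\]
By the first bound, $\int x_\perp\,d\lambda_{\mathcal D}=O(\sqrt\epsilon)$, and $\int x_\perp x_\perp'\,d\lambda_{\mathcal D}$ is within $O(\sqrt\epsilon)$ of a multiple of $I_m-\hat x\hat x'$. Its trace is $\rho^2-z_*^2+O(\sqrt\epsilon)$. The mean and covariance of $\lambda_{\mathcal D}$ are therefore
\begin{equation}\label{eq:imitate}
\bar x_{\mathcal D}=z_*\hat x+O(\sqrt\epsilon),\qquad\Gamma_{\mathcal D}=c(z_*)(I_m-\hat x\hat x')+O(\sqrt\epsilon).
\end{equation}

\emph{Step 4: reflection.} For small $\epsilon$, the least eigenvalue of $\Gamma_{\mathcal D}$ is simple and has a unit eigenvector $v=\hat x+O(\sqrt\epsilon)$. Write $\bar x_{\mathcal D}=zv+\zeta$ with $\zeta\perp v$. Then $z\in(0,z_1)$ and $\zeta=O(\sqrt\epsilon)$. The signed measure $2\lambda_{\mathcal D}-\nu_{v,z}$ has mass one, mean $\tilde x=zv+2\zeta$ and covariance
\[
\tilde\Gamma=2\Gamma_{\mathcal D}-2\zeta\zeta'-c(z)(I_m-vv').
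\]
The vector $v$ is an eigenvector of $\tilde\Gamma$ with a nonnegative eigenvalue. By \eqref{eq:imitate}, $\tilde\Gamma$ is positive definite on $v^\perp$ for small $\epsilon$. The signed measure is carried by $\mathbb S$, so $\tr\tilde\Gamma=\rho^2-|\tilde x|^2$.

Some probability measure on $\mathbb S$ has these moments. Indeed, any line through $\tilde x$ meets $\mathbb S$ in two points, and the law on these points with mean $\tilde x$ has variance $\rho^2-|\tilde x|^2$. It suffices to mix these laws over the eigendirections of $\tilde\Gamma$, with weights proportional to the eigenvalues. Since $F$ is quadratic, we conclude that
\begin{equation}\label{eq:reflect}
2F(\lambda_{\mathcal D})-F(\nu_{v,z})\le\max_{\mathbb S}F .
\end{equation}

Let $F^*_{\mathcal D}$ and $F^*_{\mathcal V}$ be the maxima of $F(\nu)$ over $\mathcal D$ and $\mathcal V$. The bound on the coefficients and the mesh of the nets give $\max_{\mathbb S}F\le F^*_{\mathcal D}+C$ and $F(\nu_{v,z})\le F^*_{\mathcal V}+C$. The law $\lambda_{\mathcal D}$ has weights proportional to $e^{\eta F}$ and entropy at most $\ln N$, so $F(\lambda_{\mathcal D})\ge F^*_{\mathcal D}-\eta^{-1}\ln N$. Thus \eqref{eq:reflect} yields $\eta(F^*_{\mathcal D}-F^*_{\mathcal V})\le2\ln N+C$. By \eqref{eq:gibbs},
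\[
\tau\le\frac{N}{KN^3}\,e^{\eta(F^*_{\mathcal D}-F^*_{\mathcal V})}\le\frac CK.\qedhere
\]
\end{proof}

\begin{proposition}[Logarithmic Remainder]\label{prop:log}
Let $m\ge2$ and $\rho>0$. For every $K\ge2$, there is a strategy $H$ such that $J_K(H,\mu)\ge\frac12Kq\rho^2-C\ln K$ in every constant market with $|\mu|=\rho$.
\end{proposition}

\begin{proof}
Let $F_k=\sum_{j<k}f_j$. Define $p_k$ and $\lambda_k$ by \eqref{eq:gibbs} with $F=F_k$, and use the spectral rule for $\lambda_k$. The rate $\eta$ is chosen below, and until then the constants do not depend on it. Put
\[
\mathcal Z_k=\Big(\sum_\nu\omega(\nu)e^{\eta F_k(\nu)}\Big)^{1/\eta},\qquad\chi_\nu=f_k(\nu)-f_k(\lambda_k),\qquad Y=\sum_\nu p_k(\nu)e^{\eta\chi_\nu}.
\]
Then $\mathcal Z_{k+1}=\mathcal Z_k\,e^{f_k(\lambda_k)}\,Y^{1/\eta}$. We have $\sum_\nu p_k(\nu)\chi_\nu=0$. As $s_k$ is bounded, we also have $|\chi_\nu|\le C(1+|\varepsilon_k|)\,|\mom(\nu)-\mom(\lambda_k)|$. It follows that
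\[
0\le Y-1\le C\eta^2\Var(p_k)\,e^{C|\varepsilon_k|},\qquad Y^{1/\eta}\le Ce^{C|\varepsilon_k|},
\]
and therefore
\[
Y^{1/\eta}-1\le\eta^{-1}(Y-1)Y^{1/\eta}\le C\eta\Var(p_k)\,e^{C|\varepsilon_k|}.
\]
Together with \eqref{eq:onestep}, this gives
\[
\E^{\QQ}[\mathcal Z_{k+1}\mid\varepsilon_0,\dots,\varepsilon_{k-1}]\le\mathcal Z_k\exp\big\{-\tfrac12\delta(\lambda_k)+C\eta\Var(p_k)+C/K\big\}.
\]

Let $\mathcal E_k$ be the event that $|\varepsilon_j|\le K$ for all $j<k$. On $\mathcal E_k$, Lemma \ref{lem:variance} applies to $F_k$. We now fix $\eta$, depending only on $(m,\theta,\rho)$, so small that the last exponent is at most $C/K$ on $\mathcal E_k$. By induction, $\E^{\QQ}[\mathcal Z_K\mathbf 1_{\mathcal E_K}]\le CN^{1/\eta}$.

Let $\mu\in\mathbb S$. On $\mathcal E_K$, comparison with the nearest point of the net gives $e^{F_K(\mu)}\le C(KN^3)^{1/\eta}\mathcal Z_K$. The complement of $\mathcal E_K$ has $\QQ$-probability at most $2Ke^{-K^2/2}$, and we always have $F_K(\mu)\le C\sum_k(1+|\varepsilon_k|)$. By the Cauchy--Schwarz inequality, this complement contributes at most $C$ to $\E^{\QQ}[e^{F_K(\mu)}]$. Hence $\E^{\QQ}[e^{F_K(\mu)}]\le K^C$, and \eqref{eq:change} proves the claim.
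\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:model} hold and let $\theta>0$. The following statements hold for reward-only strategies.
\begin{enumerate}[(i)]
\item A symmetric matrix $Q\ge0$ is attainable if and only if
\[
\|Q\|+\theta\tr Q\le1 .
\]
The largest attainable multiple of the identity is $qI_m=I_m/(1+m\theta)$.
\item Let $\beta\ne0$, and suppose that $m$ is even or $m\ge2\rank\beta$. For large $K$,
\[
U_K(qI_m,\beta)-C\sqrt K\ln^8K\le\sup_H\inf_{O\in\mathrm O(m)}J_K(H,O\beta)\le U_K(qI_m,\beta).
\]
\item Let $m\ge2$ and $\rho>0$. Over the constant markets, and for $K\ge2$,
\[
-C\ln K\le\sup_H\inf_{|\mu|=\rho}J_K(H,\mu)-\frac{K\rho^2}{2(1+m\theta)}\le-\frac18\ln K+C .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) combines Propositions \ref{prop:floor} and \ref{prop:attain}. Part (ii) follows from Propositions \ref{prop:upper}(i) and \ref{prop:attain}, because $U_K(qI_m,O\beta)=U_K(qI_m,\beta)$. Part (iii) combines Propositions \ref{prop:upper}(ii) and \ref{prop:log}.
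\end{proof}

Subtracting from the informed value gives the minimax regret.

\begin{corollary}
In the setting of Theorem \ref{thm:main}(iii),
\[
\inf_H\sup_{|\mu|=\rho}\Big\{\frac{K\rho^2}{2(1+\theta)}-J_K(H,\mu)\Big\}=\frac{(m-1)\theta}{1+m\theta}\cdot\frac{K\rho^2}{2(1+\theta)}+\Theta(\ln K).
\]
\end{corollary}

\section{Interpreting the Results}

\subsection{The Cost of Reward-Only Feedback}

In a constant market, the learner can guarantee the fraction $\varphi=(1+\theta)/(1+m\theta)$ of the informed value. With ten assets and $\theta=2$, this is one seventh. The fraction does not depend on $\Delta t$, so frequent rebalancing does not help. It equals one for a single asset, and it tends to one in the Kelly limit $\theta\to0$.

With factors, $U_K(qI_m,\beta)=U_K(I_m/(1+\theta),\sqrt\varphi\,\beta)$. The learner does as well as an informed investor whose active premia are all multiplied by $\sqrt\varphi$. One might hope that the movement of the factors would vary the portfolio enough to provide free exploration. Under its dimension condition, Theorem \ref{thm:main}(ii) shows that this does not improve the factor $\sqrt\varphi$.

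The condition $\|Q\|+\theta\tr Q\le1$ is a budget on trading directions. To claim $\frac12\mu'Q\mu$ in every market, the investor must devote an average share of at least $\theta v'Qv$ to each unit direction $v$, even when the data show no premium there. Otherwise, Nature could hide a large premium in that direction at a small entropy cost. These shares add up to $\theta\tr Q$, and the remainder is available for exploitation.

\subsection{Optimal Learning Strategies as Kelly Strategies}

When the whole budget is used, the second moments of the trading directions are forced.

\begin{proposition}[Exploration Level]\label{prop:level}
Suppose that $(H^K)$ attains $qI_m$ in every constant market. In each constant market $\alpha\ne0$, the quantities of Proposition \ref{prop:floor} satisfy
\begin{equation}\label{eq:level}
S_K\to\frac{m\theta}{1+m\theta}\cdot\frac{I_m}m+\frac1{1+m\theta}\cdot\frac{\alpha\alpha'}{|\alpha|^2},\qquad e_K\to0 .
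\end{equation}
Moreover, with $\bar h=\varphi\,\hK+(1-\varphi)\hB$, we have $\frac1K\sum_k\E_\alpha[h_k]\to\bar h$ and
\begin{equation}\label{eq:ratio}
\frac1K\sum_k\E_\alpha\big[(h_k-\bar h)'\Sigma\Sigma'(h_k-\bar h)\big]\to\frac{(m-1)\theta}{1+\theta}\,(\bar h-\hB)'\Sigma\Sigma'(\bar h-\hB).
\end{equation}
\end{proposition}

\begin{proof}
Let $(S,e_\infty)$ be a limit point. By \eqref{eq:floor}, the matrix $S-\theta qI_m$ is positive semidefinite, has trace $q$, and satisfies $\alpha'(S-\theta qI_m)\alpha\ge q|\alpha|^2+e_\infty/(1+\theta)$. This forces $e_\infty=0$ and $S-\theta qI_m=q\alpha\alpha'/|\alpha|^2$, which is \eqref{eq:level}.

Since $e_K\to0$, we may replace $g_k$ by $u_ku_k'\alpha$ in time averages of first and second moments. The average of $\E_\alpha[g_k]$ tends to $S\alpha=\varphi\alpha$, and that of $\E_\alpha|g_k|^2$ tends to $\alpha'S\alpha=\varphi|\alpha|^2$. So the average of $\E_\alpha|g_k-\varphi\alpha|^2$ tends to $\frac{1-\varphi}\varphi|\varphi\alpha|^2$. Returning to the variables $h_k$ gives the result.
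\end{proof}

The informed investor holds the Kelly direction and reduces the size of her bet. The learner makes the full Kelly bet $s_k\approx u_k'\alpha$ along each direction, and varies the direction. Her allocation is a fractional Kelly portfolio only on average. The variance of her exploration, relative to that of her mean active position, is $(m-1)\theta/(1+\theta)$. This ratio increases with $\theta$ and with $m$.

\section{Consequences for Reinforcement Learning}

The exploratory controls of \citet{LR26} have the form $h_k=\bar h_k+v_k$. The baseline $\bar h_k$ is chosen from past data, and $v_k\sim\mathcal N(0,\Psi_k)$ is independent of the past, with $\Psi_k$ deterministic. We say that weights $h_k$ \emph{settle} in a market $\alpha$ if $\frac1K\sum_k\E_\alpha|h_k-h_\infty|^2\to0$ for some deterministic $h_\infty$.

\begin{corollary}
Let $m\ge2$, and let $(H^K)$ be a sequence of reward-only strategies.
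\begin{enumerate}[(i)]
\item If the weights settle in one constant market $\alpha\ne0$, then there is no positive definite $Q$ that $(H^K)$ attains in every constant market.
\item If the controls have the Gaussian form above, and the baseline settles in one constant market $\alpha\ne0$, then $(H^K)$ fails to attain $qI_m$ in some constant market. This holds for every choice of the covariances $\Psi_k$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $g_\infty=D(h_\infty-\hB)$. If $g_\infty\ne0$, then $S_K$ tends to a matrix of rank one, which contradicts $S\ge\theta Q$. If $g_\infty=0$, Jensen's inequality gives $J_K(H^K,\alpha)\le\E_\alpha[R_T]=o(K)$, whereas $\alpha'Q\alpha>0$.

(ii) Suppose that $qI_m$ is attained in every constant market. In the market $\mu=0$,
\[
-o(K)\le J_K(H^K,0)\le\E_0[R_T]\le-\frac{\Delta t}2\sum_k\tr(\Psi_k\Sigma\Sigma').
\]
So the perturbations vanish in time-averaged mean square. Their law is the same in every market, so the weights settle in $\alpha$. This contradicts (i).
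\end{proof}

In particular, a reward-only algorithm whose weights settle at the informed optimum cannot guarantee any fixed positive fraction of the informed value in all constant markets. These results do not conflict with the sufficient condition $\Psi_k^{-1}>\theta\Sigma\Sigma'\Delta t$ of \citet{LR26}. That condition limits the noise admitted in their game with known parameters, whereas \eqref{eq:ratio} gives the variation that learning requires.

\section{Conclusions}

We have solved a risk-sensitive benchmarked investment problem in which the investor learns from factors and rewards alone. Under Assumption \ref{as:model}, the attainable quadratic guarantees are those with $\|Q\|+\theta\tr Q\le1$. For at least two assets and a constant premium of known length, learning multiplies the effective risk sensitivity by the number of assets, with a further cost of exact order $\ln K$. Attaining this rate for every constant premium requires an explicit level of exploration that does not vanish with the horizon.

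Our proofs do not cover factor noise that is correlated with asset noise, or a benchmark that is unspanned or separately observed. We have not determined the constant in front of $\ln K$, the exact order of the remainder when the premium depends on the factors, or whether Theorem \ref{thm:main}(ii) needs its dimension condition.

\end{document}
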